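# Speed limit for the synchronization of noisy neuron ensembles with bounded all-to-all couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

The synchronization ratio $S(t)$ of Hasegawa's dynamical mean-field theory is maximized over neuron models, without any moment closure. We consider $N$ identical neurons with independent, identically distributed initial states and all-to-all couplings of bounded range $w$. Their membrane equations contain independent and common white noises of magnitudes $\beta_I>0$ and $\beta_C$. Put $\tau=w^2t/(2\pi\beta_I^2)$ and $\nu=1/N+\beta_C^2/\beta_I^2$. We prove that $S\le C\nu e^{\tau}$ for every well-posed neuron model of any dimension, where $C$ is an absolute constant. The exponent is attained by a leaky integrator with a step output. For small $\nu$, the least time in which any model reaches a fixed level $0<S_0<1$ is shown to be $(2\pi\beta_I^2/w^2)[\ln(1/\nu)+O(1)]$. For $N=\infty$ we obtain $S/(1-S)\le\Lambda\,\beta_C^2/\beta_I^2$, where $\Lambda>1$ solves $\ln\Lambda+1/\Lambda-1=\tau$. This factor is optimal at every time in the limit of weak common noise.

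## I. INTRODUCTION

Averaging over a population suppresses the fluctuations of individual neurons only as long as these fluctuations are weakly correlated. Correlations are seeded by shared noise and by the finite size of the population, and they are amplified by recurrent couplings. The amplification depends on how each neuron processes its input.

Hasegawa developed a dynamical mean-field approximation (DMA) for this problem, first for FitzHugh-Nagumo neurons [1] and then for a general $K$-dimensional neuron subject to independent and common noises [2]. His synchronization ratio $S(t)$ is the correlation coefficient, over trials, of two membrane potentials. Without couplings, DMA gives the background value $S_b=\beta_C^2/(\beta_C^2+\beta_I^2)$. For Hodgkin-Huxley (HH) neurons, Eq. (65) of Ref. [2] describes the peak of $S-S_b$ phenomenologically, as $1/N+(1-1/N)S_b$ times an undetermined function of the coupling strength.

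In the general formulation of Ref. [2] the neuron is arbitrary, while the synapse is bounded and enters the same equation as the noise. This suggests a question which does not seem to have been raised. *For given couplings, noises and ensemble size, which neuron synchronizes fastest, and how fast is it?* A neuron may have any number of variables and arbitrarily large gains, so that a linearization of its equations gives no uniform bound.

Correlation transfer has been calculated for particular neurons [3], and for networks in linear response [4]. Speed limits are known for the relaxation of pulse-coupled oscillators on sparse graphs [5], and minimum-time synchronization has been studied for externally controlled phase oscillators [6]. For discrete agents exchanging noisy bits, the time for consensus with high probability is known, up to a constant factor, to be $\ln N$ divided by the signal-to-noise ratio [7].

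The closest results concern propagation of chaos. Lacker [8] proved that the relative entropy between the law of a pair and its mean-field limit is $O(N^{-2})$, for bounded interactions and an essentially arbitrary single-particle drift. When the coupling is centered, the constant in his Corollary 2.6 grows as $\exp(3w^2t/\beta_I^2)$, apart from a polynomial factor. This guarantees approximate independence up to about $\frac23(\beta_I^2/w^2)\ln N$. Hess-Childs and Rowan [9] obtained the same order in $N$ for the $\chi^2$ divergence, with an unspecified exponential rate. Bounds uniform in time require additional stability assumptions [10,11]. These works cover more general state spaces and marginals than ours, but they do not identify the optimal dependence on time.

We have two aims. The first is to bound $S(t)$ for all neuron models, with the optimal dependence on time, on $N$ and on the common noise. In particular, the correct coefficient of $(\beta_I^2/w^2)\ln N$ turns out to be $2\pi$. The second aim is to construct neurons which attain the bounds.

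Section II gives the bounds for finite and infinite ensembles, and Sec. III gives the extremal neurons. The results and their limitations are discussed in Sec. IV. Auxiliary estimates are proved in the appendices.

## II. BOUNDS FOR A GENERAL NEURON ENSEMBLE

### A. Equations of motion

Neuron $i$ ($i=1,\dots,N$; $N\ge2$) has a state $u_i\in\mathbb R^K$, whose first component $v_i$ is the membrane potential. The dynamics is

$$
dv_i=\Big[F^{(1)}(u_i,t)+\frac1{N-1}\sum_{j\ne i}b(u_i,u_j)\Big]dt+\beta_I\,dB_i+\beta_C\,dB_0, \tag{1}
$$

$$
du_{pi}=F^{(p)}(u_i,t)\,dt\qquad(p=2,\dots,K), \tag{2}
$$

where $B_0,\dots,B_N$ are independent standard Brownian motions. A deterministic external input is included in $F^{(1)}$. We make three assumptions.

**(H1)** The initial states are independent, identically distributed and independent of the noises, and $\beta_I>0$.

**(H2)** The coupling $b$ is bounded and Borel. For some $w>0$, $|b(u,u')-b(u,u'')|\le w$ for all $u,u',u''$.

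**(H3)** For each admissible initial state and each continuous input $y$ with $y(0)=0$, the equation $u(t)=u(0)+\int_0^tF(u,s)\,ds+(y(t),0,\dots,0)$ has a unique global solution. This solution is a non-anticipating Borel function of $u(0)$ and $y$.

The couplings of Ref. [2] are $b=\pm wG(v_j)$ with a sigmoid $0<G<1$, and they satisfy (H2). The HH model satisfies (H3), because its gates remain in $[0,1]$ and its voltage equation is then linear with bounded coefficients.

With $V=N^{-1}\sum_iv_i$, the local variance, the global variance and the synchronization ratio are

$$
\gamma=\operatorname{Var}v_1(t),\qquad \rho=\operatorname{Var}V(t),\qquad
S=\frac{\rho/\gamma-1/N}{1-1/N}=\frac{\operatorname{Cov}(v_1,v_2)}{\gamma}. \tag{3}
$$

We consider $S$ only when $0<\gamma<\infty$. The results involve the two parameters

$$
\tau=\frac{w^2t}{2\pi\beta_I^2},\qquad \nu=\frac1N+\kappa^2,\qquad\text{where }\kappa=\frac{\beta_C}{\beta_I}. \tag{4}
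$$

The product $\beta_I^2\nu$ is the noise term of the DMA equation for $\rho$.

In the proofs, time is measured in units of $\beta_I^2/w^2$ and voltage in units of $\beta_I^2/w$. Then $w=\beta_I=1$ and $\tau=at$, with

$$a=1/(2\pi).$$

The *history* $Y_i$ of a neuron consists of its initial state and of the path of its integrated synaptic and noise inputs. By (H3), $u_i$ is a non-anticipating function of $Y_i$, and Eqs. (1) and (2) become

$$
dY_i=\frac1{N-1}\sum_{j\ne i}b_t(Y_i,Y_j)\,dt+dB_i+\kappa\,dB_0. \tag{5}
$$

Here $b_t$ is bounded and non-anticipating, and its oscillation in the second argument is at most one. Girsanov's theorem gives existence and uniqueness in law. Nothing else about the neuron is used in this section.

We write $\langle\cdot\rangle$ for the stochastic average, $\|\cdot\|_p$ for the $L^p$ norm and $\Phi$ for the standard normal distribution function. For two laws, $\mathrm{TV}_t$ is the largest difference between the probabilities of an event determined by time $t$, and $H$ is the relative entropy. The letter $C$ denotes positive absolute constants, which may change from line to line.

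### B. Finite ensembles

**Theorem 1.** *Under (H1)–(H3), for all $N\ge2$ and $t>0$,*

$$
S\le\rho/\gamma\le C\,\nu\,e^{\tau}. \tag{6}
$$

*The same holds when $v_i(t)$ is replaced by any nonconstant square-integrable function of the history of neuron $i$ up to time $t$.*

The proof has four steps. In the first three we take $\kappa=0$.

**Response of a single neuron**

By the law with drift $m$ we mean the law of a history with the prescribed initial distribution and $dY=m_t(Y)dt+dB$. All drifts are non-anticipating and dominated by deterministic, locally square-integrable functions. For such a function $D\ge0$ we put

$$E_D(t)=\int_0^tD(s)^2ds .$$

**Lemma 1.** *If the drifts of two laws $R$ and $R'$ differ by at most $D(s)$ at each time $s$, then on $[0,t]$*

$$
\mathrm{TV}_t(R,R')\le\sqrt{aE_D(t)},\qquad \big\langle(dR'/dR)^2\big\rangle_R\le e^{E_D(t)}. \tag{7}
$$

This is an instance of Hajek's mean comparison [12], and a proof is included in Appendix A. It is the origin of the constant $1/(2\pi)$. Pinsker's inequality would give $1/4$ instead.

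Consider the map which sends $R$ to the law with drift $\int b_t(\cdot,y')R(dy')$. By Lemma 1, the squared distance $\mathrm{TV}_t^2$ between the images of $R$ and $R'$ is at most $a\int_0^t\mathrm{TV}_s^2(R,R')\,ds$. Picard iteration therefore gives a unique fixed point $Q$, the mean-field law (cf. Ref. [13]). We write

$$
m_t(y)=\int b_t(y,y')\,Q(dy'),\qquad \bar b_t(y,y')=b_t(y,y')-m_t(y).
$$

A *test function at time $t$* is a function $\varphi$ of one history up to time $t$, with oscillation at most one and zero $Q$-average. It satisfies $|\varphi|\le1$. For every $y$, the function $\bar b_t(y,\cdot)$ is a test function.

**Fluctuations of global variables**

Consider $n$ neurons with independent initial states of the prescribed distribution, obeying

$$
dY_j=[m_t(Y_j)+\delta_j(t)]\,dt+dB_j, \tag{8}
$$

and let $\bar\varphi=n^{-1}\sum_j\varphi(Y_j)$. The next lemma, also proved in Appendix A, allows each $\delta_j$ to depend on the past of all the neurons.

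**Lemma 2.** *Suppose that $|\delta_j(s)|\le D(s)$ for all $j$, where $D$ is deterministic and continuous. Then, for every test function at time $t$ and every $x\ge0$,*

$$
\Pr\Big(|\bar\varphi|\ge\sqrt{aE_D(t)}+x\Big)\le2e^{-2nx^2}. \tag{9}
$$

The actual synaptic inputs obey no useful deterministic bound. We impose one by clipping them, and then show that the clipped ensemble is close to the original one.

**Lemma 3.** *Let $2\le n\le N$, and let $P$ be the law of Eq. (8) with*

$$
\delta_j(s)=\frac1{N-1}\sum_{k\le n,\;k\ne j}\bar b_s(Y_j,Y_k). \tag{10}
$$

*Then $\|\bar\varphi\|_p\le C\sqrt{p\,e^{at}/n}$ for every test function at time $t$ and every $p\ge1$.*

For $n=N$, this is the original ensemble.

*Proof.* Put $\eta=e^{at}/n$. It suffices to show that

$$
P\big(|\bar\varphi|\ge9A\sqrt\eta\big)\le Ce^{-A^2/4}\qquad(A\ge1). \tag{11}
$$

Since $|\bar\varphi|\le1$, we may assume $8A\sqrt\eta\le1$. Choose

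$$
D(s)=\frac{8A}{\sqrt n}\Big(e^{as}-\frac34e^{3as/4}\Big)^{1/2},
$$

for which

$$
r(s)\equiv\sqrt{aE_D(s)}=\frac{8A}{\sqrt n}\big(e^{as}-e^{3as/4}\big)^{1/2}.
$$

Then $r(t)\le8A\sqrt\eta\le1$, so that $E_D(t)\le2\pi$. Moreover,

$$
D(s)-r(s)=\frac{D^2-r^2}{D+r}\ge\frac{A}{\sqrt n}\,e^{as/4}. \tag{12}
$$

Let $P^D$ be the law obtained by replacing each $\delta_j$ in Eq. (8) by its projection onto $[-D,D]$. The symbol $\delta_j$ continues to denote the unclipped expression (10). Let $P^{D,j}$ be the same law, except that neuron $j$ has only the drift $m$.

Under $P^{D,j}$, the entire history $Y_j$ is independent of the initial states and noises of the other neurons. Given $Y_j$, these $n-1$ neurons satisfy the hypothesis of Lemma 2. With the test function $\bar b_s(Y_j,\cdot)$ and $2(n-1)\ge n$, we get

$$
P^{D,j}\big(|\delta_j(s)|\ge r(s)+x\big)\le2e^{-nx^2}.
$$

The laws $P^D$ and $P^{D,j}$ differ in a single drift. As in Eq. (7), the density $dP^D/dP^{D,j}$ has second moment at most $e^{E_D(t)}\le e^{2\pi}$. The Cauchy-Schwarz inequality gives

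$$
P^{D}\big(|\delta_j(s)|\ge r(s)+x\big)\le Ce^{-nx^2/2}\qquad(s\le t).
$$

Set $x=D(s)-r(s)+y$, use Eq. (12), and integrate against $2y\,dy$ over $y>0$. This yields

$$
\big\langle(|\delta_j(s)|-D(s))_+^2\big\rangle_{P^D}\le\frac Cn\exp\Big(-\frac{A^2}2e^{as/2}\Big).
$$

We now use relative entropy in the reversed direction, as in Refs. [8,14], because it requires only averages under $P^D$:

$$
H(P^D|P)=\frac12\sum_{j=1}^n\int_0^t\big\langle(|\delta_j|-D)_+^2\big\rangle_{P^D}\,ds\le Ce^{-A^2/2}. \tag{13}
$$

By Pinsker's inequality, $\mathrm{TV}_t(P^D,P)\le Ce^{-A^2/4}$. Lemma 2 with $x=A/\sqrt n$ gives $P^D(|\bar\varphi|\ge9A\sqrt\eta)\le2e^{-2A^2}$. These two bounds prove Eq. (11). ∎

**Correlation of a pair**

Lemma 3 concerns bounded observables. The ratio $S$ is normalized by a variance which may be very small or dominated by rare events, so a stronger estimate is needed. Let $P_{12}$, $P_1$ and $P_2$ be the joint and marginal laws of two histories on $[0,t]$.

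**Lemma 4.** *There is an absolute constant $\eta_0>0$ such that, for $\kappa=0$ and $\eta=e^{\tau}/N\le\eta_0$,*

$$
\Big\|\frac{dP_{12}}{d(P_1\otimes P_2)}-1\Big\|_{L^2(P_1\otimes P_2)}\le C\eta,\qquad
\mathrm{TV}_t(P_{12},Q\otimes Q)\le C\sqrt\eta. \tag{14}
$$

The proof is given in Appendix B. By the Cauchy-Schwarz inequality, the first bound implies $|\operatorname{Cov}(f(Y_1),f(Y_2))|\le C\eta\operatorname{Var}f(Y_1)$ for every square-integrable $f$. Hence $\bar f=N^{-1}\sum_if(Y_i)$ satisfies

$$
\operatorname{Var}\bar f\le\frac{Ce^\tau}{N}\operatorname{Var}f(Y_1)\qquad(\kappa=0). \tag{15}
$$

For $\eta>\eta_0$ this inequality holds trivially with $C=1/\eta_0$.

**Common noises**

Let $P_\omega$ be the law of the histories given $B_0=\omega$. After subtraction of $\kappa\omega$ from each path, it is the law of an ensemble with $\kappa=0$ and a shifted kernel $b_t$ of the same oscillation. Thus Eq. (15) holds under every $P_\omega$, with the same constant.

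**Lemma 5.** *Let $R_\omega$ be a measurable family of laws indexed by a Brownian path $\omega$ on $[0,t]$. Suppose that*

$$
\big\langle(dR_{\omega+h}/dR_\omega)^2\big\rangle_{R_\omega}\le\exp\Big(A\int_0^t\dot h^2\,ds\Big) \tag{16}
$$

*for all $\omega$ and all absolutely continuous $h$ with $h(0)=0$ and $\dot h\in L^2$. Then every bounded $f$ satisfies*

$$
\operatorname{Var}_\omega\langle f\rangle_{R_\omega}\le A\,\big\langle\operatorname{Var}_{R_\omega}f\big\rangle_\omega .
$$

This form of the Gaussian Poincaré inequality is derived in Appendix C.

Replacing $\omega$ by $\omega+h$ adds the drift $\kappa\dot h$ to each of the $N$ equations (5). The family $P_\omega$ therefore satisfies Eq. (16) with $A=N\kappa^2$. The decomposition of the variance and Eq. (15) give

$$
\operatorname{Var}\bar f\le(1+N\kappa^2)\big\langle\operatorname{Var}_{P_\omega}\bar f\big\rangle_\omega
\le C\nu e^\tau\big\langle\operatorname{Var}_{P_\omega}f(Y_1)\big\rangle_\omega
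\le C\nu e^\tau\operatorname{Var}f(Y_1).
$$

Truncation extends this inequality to square-integrable $f$. Finally, $S\le\rho/\gamma$ follows from Eq. (3) and $\rho\le\gamma$. This proves Theorem 1. ∎

### C. Infinite ensembles

For $N=\infty$, the neurons are independent given $B_0=\omega$, and each has the mean-field law $Q_\omega$ for that input. The second bound in Eq. (14) is uniform in $\omega$, so the pair law of the finite ensemble converges to that of the infinite ensemble. In particular, $S$ converges if $v_1(t)^2$ is uniformly integrable in $N$ and the limiting variance is positive.

For $\tau>0$, define $\Lambda(\tau)>1$ by

$$
\ln\Lambda+\frac1\Lambda-1=\tau. \tag{17}
$$

It behaves as $1+\sqrt{2\tau}$ for small $\tau$ and as $e^{1+\tau}$ for large $\tau$.

**Theorem 2.** *Under (H1)–(H3), for $N=\infty$ and any strength of the common noise,*

$$
\frac{S}{1-S}\le\Lambda(\tau)\,\frac{\beta_C^2}{\beta_I^2}=\Lambda(\tau)\,\frac{S_b}{1-S_b}. \tag{18}
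$$

*Proof.* We compare $Q_{\omega+h}$ with $Q_\omega$, subtracting $\kappa\omega$ from the paths in both laws. By (H2), their drifts differ by at most

$$
D(s)=\kappa|\dot h(s)|+\mathrm{TV}_s(Q_{\omega+h},Q_\omega).
$$

Write $E=E_D$. Lemma 1 and the Cauchy-Schwarz inequality give, for any constant $E_0>0$,

$$
\dot E\le\big(\kappa|\dot h|+\sqrt{aE}\big)^2\le\Big(\frac{\kappa^2\dot h^2}{E_0}+a\Big)(E_0+E). \tag{19}
$$

Integration yields

$$
\ln\Big(1+\frac{E(t)}{E_0}\Big)\le\frac{\kappa^2}{E_0}\int_0^t\dot h^2ds+\tau .
$$

If $E(t)>0$, we choose $E_0=E(t)/(\Lambda-1)$. Since $\ln\Lambda-\tau=(\Lambda-1)/\Lambda$, we obtain

$$E(t)\le\Lambda\kappa^2\int_0^t\dot h^2ds .$$

By Eq. (7), the family $Q_\omega$ satisfies Eq. (16) with $A=\Lambda\kappa^2$. Conditional independence gives

$$
\operatorname{Var}_\omega\langle v\rangle_{Q_\omega}=S\gamma,\qquad
\langle\operatorname{Var}_{Q_\omega}v\rangle_\omega=(1-S)\gamma .
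$$

Lemma 5 and truncation now prove Eq. (18). ∎

For the firing-induced synchronization ratio $S'=S-S_b$ of Ref. [2], Theorem 2 gives

$$
S'\le\frac{(\Lambda-1)S_b(1-S_b)}{1+(\Lambda-1)S_b}\le\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}\qquad(N=\infty). \tag{20}
$$

As $w\to0$, this reduces to Gebelein's inequality $S\le S_b$ for uncoupled units [15].

## III. THE FASTEST NEURON ENSEMBLES

### A. Finite ensembles

Consider the model with $K=1$ given by

$$
F^{(1)}=-\lambda(t)\,v-\frac w2,\qquad b(v,v')=w\,\Theta(v'),\qquad v_i(0)=0, \tag{21}
$$

where $\Theta$ is the step function with $\Theta(0)=1/2$.

A short calculation motivates the choice of the leak. For constant $\lambda$, the potentials spread over a width $\beta_I/\sqrt{2\lambda}$, and a small shift of their mean grows at the rate $-\lambda+(w/\beta_I)\sqrt{\lambda/\pi}$. This rate is largest at

$$
\lambda_*=\frac{w^2}{4\pi\beta_I^2},
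$$

where it equals $\lambda_*$. The squared shift then grows as $e^{\tau}$. Logarithmic escape times from unstable states are familiar [16], but we need an estimate which is uniform in $N$ and $\beta_C$.

**Theorem 3.** *Let $\nu\le1$ and $\tau_1=\ln(1/\nu)$. In Eq. (21), take $\lambda(t)=\lambda_*$ for $\tau\le\tau_1$ and $\lambda(t)=0$ afterwards. Then*

$$
\rho/\gamma\ge\nu e^\tau/C\qquad\text{for }0<\tau\le\tau_1, \tag{22}
$$

$$
1-S\le\frac{C}{\tau-\tau_1}\qquad\text{for }\tau_1+1\le\tau\le\tau_1+1/\nu. \tag{23}
$$

*Proof.* In reduced units $\lambda_*=a/2$, and the leak is removed at $t_1=\tau_1/a$. Equation (23) is trivial for $\nu>e^{-2}$, so we consider times after $t_1$ only for $\nu\le e^{-2}$. Throughout the stated ranges, $\nu t\le C$.

The synaptic input, including the constant $-1/2$, is

$$
\delta_i=\frac1{N-1}\sum_{j\ne i}\Theta(v_j)-\frac12,\qquad |\delta_i-\delta_j|\le\frac1{N-1}.
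$$

Let $z_i$ ($i=0,\dots,N$) solve $dz_i=-\lambda(t)z_i\,dt+dB_i$ with $z_i(0)=0$. They are independent Gaussian processes, with a common variance $\sigma^2(t)\le2\pi+(t-t_1)_+$.

We now impose a floor on the inputs. For a deterministic $x(t)\ge0$ with $x(0)=0$, to be chosen below, put $D=\dot x+\lambda x$. Let $P^D$ be the law in which $\delta_i$ is replaced by $\max(\delta_i,D)$. Under $P^D$,

$$
v_i\ge x+z_i+\kappa z_0 . \tag{24}
$$

Given $z_0$, the variables $\Theta(x+z_j+\kappa z_0)$ are independent, with mean $\Phi((x+\kappa z_0)/\sigma)$. Since $\Phi$ is Lipschitz and $z_0/\sigma$ is standard normal,

$$
\delta_i\ge\Phi(x/\sigma)-\tfrac12-\zeta_i,\qquad \zeta_i\ge0,\qquad\|\zeta_i\|_4\le C\sqrt\nu .
$$

The added drift $\Delta_i=(D-\delta_i)_+$ therefore obeys

$$
\Delta_i\le(\zeta_i-g)_+,\qquad g=\Phi(x/\sigma)-\tfrac12-D. \tag{25}
$$

In particular, $\langle\Delta_i^2\rangle\le\langle\zeta_i^4\rangle/g^2\le C\nu^2/g^2$ whenever $g>0$.

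For $t\le t_1$ we choose

$$
x=\frac q{1+q},\qquad q=\sqrt\nu\,\big(e^{\lambda_*t}+\lambda_*t-1\big),
$$

so that $0\le q\le2$. The inequality $\Phi(y)-\frac12\ge(y-y^3/6)/\sqrt{2\pi}$ for $y\ge0$, together with $\sigma^2\le2\pi$, gives $\Phi(x/\sigma)-\frac12\ge2\lambda_*x-\lambda_*x^2$. Hence

$$
g\ge\lambda_*x(1-x)-\dot x=\frac{\lambda_*\sqrt\nu\,(\lambda_*t-2)}{(1+q)^2}.
$$

Thus $g\ge-C\sqrt\nu$ always, and $g\ge\sqrt\nu\,t/C$ for $\lambda_*t\ge3$. It follows that $\langle\Delta_i^2\rangle\le C\nu/(1+t)^2$.

For $t>t_1$ we choose $x=x(t_1)+(t-t_1)/100$, so that $D=1/100$. Since $\nu\le e^{-2}$, we have $x(t_1)\ge1/2$, and therefore $x\ge1/4+\sigma^2/100\ge\sigma/10$. Then $g\ge\Phi(0.1)-0.51>0.02$, and $\langle\Delta_i^2\rangle\le C\nu^2$.

The covariance matrix of the noises has the eigenvalue $N\nu$ on $(1,\dots,1)$ and the eigenvalue one on its orthogonal complement. With $\bar\Delta=N^{-1}\sum_i\Delta_i$, the laws of the potentials satisfy

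$$
H(P^D|P)=\frac12\int_0^t\Big\langle\frac{\bar\Delta^2}{\nu}+\sum_i(\Delta_i-\bar\Delta)^2\Big\rangle_{P^D}ds\le C. \tag{26}
$$

Here we used the two bounds on $\langle\Delta_i^2\rangle$, the bound $\nu t\le C$, and $\sum_i(\Delta_i-\bar\Delta)^2\le N/(N-1)^2\le4\nu$.

By Eq. (24), $V-x$ dominates a centered Gaussian variable of variance $\nu\sigma^2$. The event $\mathcal A=\{V\ge x+\sqrt\nu\,\sigma\}$ thus has $P^D(\mathcal A)\ge\Phi(-1)>1/7$. The entropy inequality

$$P^D(\mathcal A)\ln\frac1{P(\mathcal A)}\le H(P^D|P)+\ln2$$

gives $P(\mathcal A)\ge1/C$. The original ensemble is symmetric under $v\to-v$, so $\langle V\rangle=0$ and

$$
\rho\ge(x+\sqrt\nu\,\sigma)^2/C. \tag{27}
$$

In the original ensemble, the Cauchy-Schwarz inequality shows that $v_1-v_2$ differs from $z_1-z_2$ by at most $\sigma\sqrt t/(N-1)\le C\sigma$. Consequently,

$$
\gamma-\rho\le(1-S)\gamma=\tfrac12\langle(v_1-v_2)^2\rangle\le C\sigma^2. \tag{28}
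$$

For $t\le t_1$ we have $x\ge\sqrt\nu\,(e^{\tau/2}-1)/3$ and $\sigma^2\le2\pi$. Equations (27) and (28) give $\rho/(\gamma-\rho)\ge\nu e^\tau/C$, and Eq. (22) follows because $\nu e^\tau\le1$. For $\tau\ge\tau_1+1$ they give $1-S\le C\sigma^2/x^2\le C/(\tau-\tau_1)$. ∎

**Minimal synchronization time**

Fix $N$, $w$, $\beta_I$ and $\beta_C$. Let $T(S_0)$ be the infimum of the times at which some model satisfying (H1)–(H3) has $S\ge S_0$. Theorems 1 and 3 give the following answer to our question.

**Corollary.** *For $0<S_0<1$ and $\nu\le(1-S_0)/C$,*

$$
\ln\frac1\nu-\ln\frac C{S_0}\;\le\;\frac{w^2\,T(S_0)}{2\pi\beta_I^2}\;\le\;\ln\frac1\nu+\frac C{1-S_0}. \tag{29}
$$

The corollary remains true if only the sigmoid couplings of Ref. [2] are admitted, with arbitrary width $\epsilon>0$. To see this, replace $\Theta(v)$ by $1/(1+e^{-v/\epsilon})$ and let $\epsilon\to0$ with all other parameters fixed. The bounded synaptic drifts converge almost everywhere. The Girsanov densities relative to the uncoupled Gaussian ensemble then converge in $L^2$, and so $\gamma$ and $\rho$ converge.

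### B. Infinite ensembles

**Theorem 4.** *For $N=\infty$ and every $\tau>0$, the factor $\Lambda(\tau)$ in Eq. (18) cannot be decreased. It is the supremum of $\lim_{\kappa\to0}S/\kappa^2$ over the models (21) with bounded functions $\lambda(t)$, which may take either sign.*

*Proof.* Take $\lambda=\dot\psi/\psi$, where $\psi$ is positive and Lipschitz on $[0,t]$, and put $E=E_\psi$. Then

$$
\psi(t)v_i(t)=\int_0^t\psi\,dB_i+X(t),\qquad
dX=\psi\big[\Phi(X/\sqrt E)-\tfrac12\big]dt+\kappa\psi\,dB_0,
$$

with $X(0)=0$. By symmetry $\langle X\rangle=0$, so $S/(1-S)=\langle X^2\rangle/E$.

We have $|\Phi(y)-\frac12|\le\sqrt a\,|y|$, and $\psi/\sqrt E$ is integrable. Gronwall's inequality bounds $\sup|X|/\kappa$ by a multiple of $\sup|\int\psi\,dB_0|$, uniformly in $\kappa$. By dominated convergence, $X/\kappa$ tends in $L^2$ to the solution of the linearized equation. Hence

$$
\lim_{\kappa\to0}\frac S{\kappa^2}=\frac1{E(t)}\int_0^t\psi(s)^2\exp\Big(2\int_s^t\psi\sqrt{a/E}\;ds'\Big)ds. \tag{30}
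$$

Write $\Lambda_s=\Lambda(as)$. The case of equality in Eq. (19) suggests the choice

$$
\psi(s)^2=\dot\Lambda_s=\frac{a\Lambda_s^2}{\Lambda_s-1}. \tag{31}
$$

Then $E=\Lambda_s-1$ and $\psi\sqrt{a/E}=\dot\Lambda_s/\Lambda_s$. The right-hand side of Eq. (30) becomes

$$
\frac{\Lambda_t^2}{\Lambda_t-1}\int_0^t\frac{\dot\Lambda_s}{\Lambda_s^2}\,ds=\Lambda_t .
$$

The function (31) diverges as $s^{-1/4}$ at the origin, so we use $\psi_\varepsilon(s)=\psi(\max(s,\varepsilon))$ instead. Since $\psi$ decreases while $\Lambda_s<2$, we have $\psi_\varepsilon\le\psi$ and $\psi_\varepsilon/\sqrt{E_{\psi_\varepsilon}}\le s^{-1/2}$ on that interval. Dominated convergence shows that Eq. (30) tends to $\Lambda_t$ as $\varepsilon\to0$. Theorem 2 supplies the opposite inequality. ∎

The leak corresponding to Eq. (31) is

$$
\lambda(t)=\lambda_*\frac{\Lambda(\Lambda-2)}{(\Lambda-1)^2}.
$$

It is negative at first and tends to $\lambda_*$. It does not depend on the time at which $S$ is observed.

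## IV. CONCLUSION AND DISCUSSION

For ensembles satisfying (H1)–(H3), we have obtained the following results.

(i) Finite size and common noise enter the bound through the single parameter $\nu$. No neuron amplifies it by more than $Ce^\tau$, and a one-variable linear neuron with a step output attains this exponent.

(ii) For small $\nu$, the least time needed to reach a fixed level of synchronization is $(2\pi\beta_I^2/w^2)[\ln(1/\nu)+O(1)]$. The level affects only the bounded term. For independent noises, this determines the optimal model-independent time over which two neurons remain nearly independent.

(iii) In an infinite ensemble, the supremum of the amplification of weak common noise is exactly $\Lambda(\tau)$.

The factor $1/N+(1-1/N)S_b$ in the phenomenological formula of Ref. [2] equals $(1-S_b)\nu$. Item (i) shows that this combination also controls the nonlinear stochastic equations. Item (ii) qualifies the statement of Ref. [2] that strong couplings produce complete synchronization. At a fixed time, the required value of $w/\beta_I$ grows at least as $\sqrt{\ln(1/\nu)}$, whatever the neuron.

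The results have several limitations. The ratio $S$ measures correlations over trials, so the bounds do not restrict locking to a deterministic stimulus. We have not estimated the constants $C$. Unbounded couplings, such as linear gap junctions, and sparse networks are not covered. The bounds are informative when the noise is appreciable compared with the coupling. For the HH calculations of Ref. [2] with $w=100$ and $\beta_I=0.1$, $\tau$ exceeds $10^5$ within one millisecond, and they impose no restriction. Finally, the extremal neuron has a binary output and does not generate action potentials. How closely a conductance-based neuron can approach the limit remains open.

## APPENDIX A: PROOFS OF LEMMAS 1 AND 2

**Lemma 1.** Let $\delta$ be the difference of the drifts. The density $L_s$ of $R'$ with respect to $R$ obeys $dL=L\delta\,dW$ with $L_0=1$, where $W$ is a Brownian motion under $R$. The process $L_t^2\exp(-\int_0^t\delta^2ds)$ is an exponential martingale, which proves the second bound.

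For a standard normal variable $Z$, put

$$
\Psi(\ell,q)=\big\langle(\ell e^{\sqrt qZ-q/2}-1)_+\big\rangle\ge(\ell-1)_+ .
$$

For $\ell,q>0$ this function is smooth, convex in $\ell$, and satisfies $\partial_q\Psi=\frac12\ell^2\partial_\ell^2\Psi$. By Itô's formula, the nonnegative process $\Psi(L_s,\varepsilon+E_D(t)-E_D(s))$ has the drift $\frac12(\delta^2-D^2)L^2\partial_\ell^2\Psi\le0$. It is therefore a supermartingale. Letting $\varepsilon\downarrow0$, we obtain

$$
\mathrm{TV}_t=\langle(L_t-1)_+\rangle\le\Psi(1,E_D(t))=2\Phi\big(\tfrac12\sqrt{E_D(t)}\big)-1\le\sqrt{aE_D(t)} .\qquad∎
$$

**Lemma 2.** We use the theorem of Pardoux and Peng [17]. A backward stochastic equation has a unique adapted square-integrable solution if its terminal value is square-integrable and its generator is uniformly Lipschitz and vanishes at zero. The filtration may include an independent initial state.

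Fix $\alpha>0$. Under the law with zero drift, solve

$$
dU_s=-\big[m_sZ_s+D(s)|Z_s|\big]ds+Z_s\,dY_s,\qquad U_t=e^{\alpha\varphi(Y)}. \tag{A1}
$$

This is the equation for an uncertain bounded drift used by Chen and Epstein [18]. Let $R$ be the law with drift $m+D\operatorname{sgn}Z$. Under $R$, the process $U$ is a local martingale. It is a martingale, because $\sup|U|$ and the density of $R$ are both square-integrable under the zero-drift law. Thus $U_s$ is the conditional $R$-average of $e^{\alpha\varphi}$, and it is positive and bounded.

Evaluate $U$ and $Z$ on each history of Eq. (8). Then

$$
dU^j=\big(\delta_jZ^j-D|Z^j|\big)ds+Z^j\,dB_j .
$$

The drifts are nonpositive and the Brownian motions are independent, so $\prod_jU^j$ is a supermartingale. Independence of the initial states and Hoeffding's lemma [19] give

$$
\big\langle e^{\alpha n\bar\varphi}\big\rangle\le\langle e^{\alpha\varphi}\rangle_R^{\,n}
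\le\exp\big[n\big(\alpha\langle\varphi\rangle_R+\alpha^2/8\big)\big].
$$

By Lemma 1, $\langle\varphi\rangle_R\le\mathrm{TV}_t(R,Q)\le\sqrt{aE_D(t)}$. Markov's inequality with $\alpha=4x$, applied to $\varphi$ and to $-\varphi$, proves Eq. (9). ∎

## APPENDIX B: PROOF OF LEMMA 4

We remove two neurons from the ensemble, as in the cavity method [20]. Taking $\eta_0\le1/4$ ensures that $N\ge4$.

Under a reference law $P'$, let $Y_1$ and $Y_2$ be independent with law $Q$. Independently of them, let neurons $3,\dots,N$ form the ensemble of Lemma 3 with $n=N-2$. Denote the driving Brownian motions by $W_i$. All averages and norms in this appendix refer to $P'$.

The density of the original ensemble is $L=\exp(M-\frac12[M])$, where $[M]$ is the quadratic variation of

$$
M=\sum_{i=1}^2\int_0^t(\delta_i'+e_i)\,dW_i+\sum_{k=3}^N\int_0^te_k\,dW_k. \tag{B1}
$$

For $i=1,2$ and $k\ge3$, the integrands are

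$$
\delta_i'=\frac{\sum_{k\ge3}\bar b_s(Y_i,Y_k)}{N-1},\qquad
e_i=\frac{\bar b_s(Y_i,Y_{3-i})}{N-1},\qquad
e_k=\frac{\bar b_s(Y_k,Y_1)+\bar b_s(Y_k,Y_2)}{N-1}.
$$

Conditioning on $Y_i$ and applying Lemma 3, we get $\|\delta_i'(s)\|_{2p}^2\le Cp\,e^{as}/N$. Also $\sum_{j=1}^Ne_j^2\le C/N$. Minkowski's inequality gives

$$
\big\|[M]\big\|_p\le Cp\,\eta\qquad(p\ge1). \tag{B2}
$$

Summing the exponential series shows that $\langle e^{120[M]}\rangle\le2$ if $\eta_0$ is small enough. For real $p$, the Cauchy-Schwarz inequality gives $\langle L^p\rangle\le\langle e^{(2p^2-p)[M]}\rangle^{1/2}$. Hence

$$
\langle L^8\rangle+\langle L^{-2}\rangle\le C. \tag{B3}
$$

The Burkholder-Davis-Gundy inequality and Eq. (B2) give $\|\ln L\|_{16}\le C\sqrt\eta$. From $|e^z-1-z|\le z^2(1+e^z)/2$ and Hölder's inequality, we obtain

$$
\|L-1-M\|_4\le C\eta. \tag{B4}
$$

The density of $P_{12}$ with respect to $Q\otimes Q$ is $L_{12}=\langle L\,|\,Y_1,Y_2\rangle$. We take this conditional average of each term of Eq. (B1).

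(a) The integrals with $k\ge3$ have conditional average zero, because the remaining ensemble is independent of $(Y_1,Y_2)$.

(b) The integrals of $e_1$ and $e_2$ have $L^4$ norm at most $C\sqrt t/N\le C\eta$.

(c) The integral $\int\delta_1'\,dW_1$ does not involve $Y_2$. Its conditional average is a function $\ell(Y_1)$ with zero mean and $\|\ell\|_4\le C\sqrt\eta$. The same function arises for neuron 2.

Therefore

$$
L_{12}=1+\ell(Y_1)+\ell(Y_2)+r_{12},\qquad\|r_{12}\|_4\le C\eta,
$$

which proves the second bound in Eq. (14).

The marginal densities are $L_i=1+\ell(Y_i)+r_i$, with $r_i=\langle r_{12}\,|\,Y_i\rangle$. The terms linear in $\ell$ cancel in

$$
L_{12}-L_1L_2=r_{12}-r_1-r_2-(L_1-1)(L_2-1).
$$

Since $L_1$ and $L_2$ are independent, the $L^4$ norm of this difference is at most $C\eta$. Jensen's inequality and Eq. (B3) give $\langle L_i^{-2}\rangle\le C$. Thus

$$
\Big\langle\frac{(L_{12}-L_1L_2)^2}{L_1L_2}\Big\rangle\le\|L_{12}-L_1L_2\|_4^2\,\big\|(L_1L_2)^{-1}\big\|_2\le C\eta^2 ,
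$$

which is the first bound in Eq. (14). ∎

## APPENDIX C: PROOF OF LEMMA 5

Put $\mu(\omega)=\langle f\rangle_{R_\omega}$ and $\varsigma(\omega)^2=\operatorname{Var}_{R_\omega}f$. Equation (16) and the Cauchy-Schwarz inequality give

$$
|\mu(\omega+h)-\mu(\omega)|^2\le\varsigma(\omega)^2\Big[\exp\Big(A\int_0^t\dot h^2ds\Big)-1\Big]. \tag{C1}
$$

Choose an orthonormal basis $\dot h_k$ of $L^2[0,t]$, and let $\xi_k=\int\dot h_k\,d\omega$. The remainder $\omega-\sum_{k\le n}\xi_kh_k$ is independent of $\xi=(\xi_1,\dots,\xi_n)$. By Eq. (C1), the function $\mu_n(\xi)=\langle\mu\,|\,\xi\rangle$ is Lipschitz, and

$$|\nabla\mu_n|^2\le A\langle\varsigma^2\,|\,\xi\rangle$$

almost everywhere. The Gaussian Poincaré inequality $\operatorname{Var}\mu_n\le\langle|\nabla\mu_n|^2\rangle$ then gives $\operatorname{Var}\mu_n\le A\langle\varsigma^2\rangle$. Since $\mu_n\to\mu$ in $L^2$, the lemma follows. ∎
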